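\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\lambda^L_{\min}}
\newcommand{\lmax}{\lambda^L_{\max}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Error Bound for\\ Kaczmarz Rank Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the bound of Borkar, Karamchandani and Mirani on the error of randomized Kaczmarz rank aggregation in the Bradley-Terry-Luce (BTL) model. Multiplying the normal equations by the squared ratios of estimated to true weights controls these ratios directly, with no linearization and no entrywise estimate of the solution. The argument applies to every connected comparison graph with logarithmically many comparisons per edge, and gives a somewhat sharper bound with explicit constants. We also address the scale of the estimate, which the original statement leaves unspecified.
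\end{abstract}

\section{Introduction}

In the BTL model \cite{BT,Luce}, each of $N$ items has an unknown positive weight, and the odds in a comparison of two items equal the ratio of their weights. The log-odds are therefore linear in the log-weights. Borkar, Karamchandani and Mirani \cite{BKM} fit this linear relation by least squares, using the randomized Kaczmarz method, and exponentiate the result. Their main theorem \cite[Theorem 2]{BKM} concerns a connected graph with $M$ edges, each compared $k=C/M\ge\Omega(\log N)$ times. It states that, with high probability,
\begin{equation}\label{eq:BKM}
\frac{\|\hat w-w\|}{\|w\|}\le
O\left(\frac{Mb(1+b)\sqrt{\lmax\log M}}{\sqrt{CN}\,\lmin}\right).
\end{equation}
Here $b$ bounds the ratio of any two weights, and $\lmin,\lmax$ are the extreme nonzero eigenvalues of the graph Laplacian.

The difficulty lies in the exponentiation. The argument in \cite{BKM} uses four claims to bound the Euclidean norm of the error $u$ in the log-weights, and then replaces $e^{u_i}-1$ by $u_i$. That replacement is not justified by the norm bound. Even on the complete graph, when $k=\Theta(\log N)$, the bound allows a coordinate $u_i$ of order $\sqrt N$.

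Our proof never estimates $u$. We take the inner product of the normal equations with the vector $(e^{2u_i})$, and one application of Cauchy-Schwarz shows that $(e^{u_i})$ is nearly constant. The only probability needed is a binomial tail bound on each edge.

The data determine the weights only up to a common factor, so \eqref{eq:BKM} requires a choice of scale. With $\|\hat w\|=\|w\|$ we prove it on every connected graph. The proof in \cite{BKM} implicitly matches geometric means instead. For that scale we prove the bound whenever it is informative, that is, whenever our explicit right-hand side is at most $1$. Section~\ref{sec:remarks} shows that, for that scale, the unrestricted statement is false.

\subsection{Related work}

Least squares ranking on graphs was studied in \cite{JLYY}, and \cite{NOS} bounds the normalized weight error of a different estimator, Rank Centrality. Apart from \cite{BKM}, the nearest analysis is that of Hendrickx, Olshevsky and Saligrama \cite{HOS19}, who treat the same estimator as here. They justify the exponentiation by first bounding every difference $u_i-u_j$, using a Taylor expansion, electrical flows and a tail bound for quadratic forms. Their resistance bound captures the dependence on the graph more accurately for large $k$. However, on a $2$-connected graph it assumes $k\ge\Omega(M\log^2N)$, so it does not cover the range of \eqref{eq:BKM}. A weighted variant appears in \cite{HOS20}. Recent level-set arguments give entrywise bounds on general graphs for maximum likelihood \cite{HLX,YM} and Rank Centrality \cite{YM}. In particular, \cite[Lemma 2]{HLX} tests a Laplace equation against truncations of its solution.

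The tools below are classical. Testing an elliptic equation against a nonlinear function of its solution is familiar from Moser's work \cite{Moser}. Applying a spectral gap inequality to an exponential is the method of Aida and Stroock \cite{AS}; see also \cite{BL}. Inequality \eqref{eq:edge} is the two-point form of a Dirichlet form inequality used by Diaconis and Saloff-Coste \cite{DSC}. The edge-by-edge treatment of the noise follows \cite{BKM}, with Chernoff's bound in place of Hoeffding's. Our contribution is to combine these into a proof of \eqref{eq:BKM}.

\section{The problem and the algorithm}

Let $\G$ be a connected simple graph on $\{1,\dots,N\}$, $N\ge3$, with edge set $\E$, $|\E|=M$, and maximum degree $d$. Item $i$ has weight $w_i\in[\underline w,\bar w]$, where $\underline w>0$. Put $b=\bar w/\underline w$ and $v_i=\log w_i$. Each adjacent pair is compared $k=C/M$ times independently, and $i$ beats $j$ with probability
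\[
p_{ij}=\frac{w_i}{w_i+w_j}\ge\frac1{1+b}.
\]
Write $\hat p_{ij}$ for the fraction of these comparisons won by $i$. All norms are Euclidean, and $\one$ is the all-ones vector.

Orient the edges arbitrarily and let $L$ be the $N\times M$ incidence matrix, so that $(L^Tx)_{ij}=x_i-x_j$ for $(i,j)\in\E$. The Laplacian $LL^T$ has kernel spanned by $\one$. The true log-odds are $\log(p_{ij}/p_{ji})=(L^Tv)_{ij}$, and the observed ones are $y_{ij}=\log(\hat p_{ij}/\hat p_{ji})$. When $y$ is finite, the estimate of \cite{BKM} is $\hat w_i=e^{\hat v_i}$, where
\begin{equation}\label{eq:normal}
LL^T\hat v=Ly.
\end{equation}
This system does not depend on the orientation, and it is solvable because $L$ and $LL^T$ have the same range. Its solutions differ by multiples of $\one$, which correspond to rescalings of $\hat w$.

Let $a_i$ be the $i$th row of $LL^T$. At each step the randomized Kaczmarz method independently draws an index $i$, with fixed probabilities $q_i>0$, and sets
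\begin{equation}\label{eq:RK}
x(n+1)=x(n)+\frac{(Ly)_i-a_ix(n)}{\|a_i\|^2}\,a_i^T.
\end{equation}

\section{Convergence of the algorithm}

As in \cite{BKM}, the error bound concerns the limit of the iteration. The following standard fact \cite{SV,BKM} identifies that limit. The usual proof is recalled in the appendix.

\begin{theorem}\label{thm:conv}
For every finite $y$, the iterates \eqref{eq:RK} converge almost surely, and exponentially in mean square, to the solution of \eqref{eq:normal} with the same coordinate sum as $x(0)$.
\end{theorem}

From here on we use only equation \eqref{eq:normal}.

\section{Error analysis}

\begin{theorem}\label{thm:main}
Suppose $k\ge24(1+b)\log M$, and set
\[
\delta=\sqrt{\frac{27(1+b)\,d\log M}{k\,\lmin}}.
\]
With probability at least $1-2/M$, the vector $y$ is finite and the following hold.
\begin{enumerate}
\item[(a)] If $\hat w$ is scaled so that $\|\hat w\|=\|w\|$, then $\|\hat w-w\|\le2b\delta\|w\|$.
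\item[(b)] If $\hat w$ is scaled so that $\sum_i\hat v_i=\sum_iv_i$, and $\delta\le1/2$, then $\|\hat w-w\|\le4b\delta\|w\|$.
\end{enumerate}
Each of these bounds implies \eqref{eq:BKM}, because
\begin{equation}\label{eq:compare}
\delta\le\frac{11M\sqrt{(1+b)\lmax\log M}}{\sqrt{CN}\,\lmin}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\xi=y-L^Tv$ and $\rho=\sqrt{6(1+b)(\log M)/k}\le1/2$.

\begin{itemize}
\item \textit{Claim 1: With probability at least $1-2/M$, every edge has $|\xi_{ij}|\le3\rho$.}

Chernoff's bound \cite[Corollary 4.6]{MU} states that $P(|Z-kp|\ge\rho kp)\le2e^{-\rho^2kp/3}$ for $Z\sim\mathrm{Bin}(k,p)$ and $0<\rho<1$. Apply it to the wins of the weaker item on each edge; each failure probability is at most $2/M^2$. Since $|\hat p_{ij}-p_{ij}|=|\hat p_{ji}-p_{ji}|$, with probability at least $1-2/M$ all the ratios $\hat p_{ij}/p_{ij}$ and $\hat p_{ji}/p_{ji}$ lie in $[1-\rho,1+\rho]$. Then $|\xi_{ij}|\le\log\frac{1+\rho}{1-\rho}\le3\rho$.

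\item \textit{Claim 2: On this event, for any scale of $\hat w$, the ratios $r_i=\hat w_i/w_i$ and their mean $m$ satisfy $\|r-m\one\|\le\delta\|r\|$.}

Let $u=\hat v-v$, so that $r_i=e^{u_i}$ and $LL^Tu=L\xi$. For each edge put $D_{ij}=r_i-r_j$ and $S_{ij}=r_i+r_j$. Since $D_{ij}/S_{ij}=\tanh\frac{u_i-u_j}{2}$ and $\tanh^2t\le t\tanh t$,
\begin{equation}\label{eq:edge}
2D_{ij}^2\le(u_i-u_j)(r_i^2-r_j^2).
\end{equation}
Take the inner product of $LL^Tu=L\xi$ with the vector $(r_i^2)$. This gives the equality in
\[
2\|D\|^2\le\sum_{(i,j)\in\E}(u_i-u_j)(r_i^2-r_j^2)
=\sum_{(i,j)\in\E}\xi_{ij}D_{ij}S_{ij}
\le3\rho\|D\|\,\|S\|.
\]
Now $D=L^Tr$, and $\|S\|^2\le2\sum_{(i,j)\in\E}(r_i^2+r_j^2)\le2d\|r\|^2$. Hence
\[
\lmin\|r-m\one\|^2\le\|D\|^2\le\tfrac92\rho^2d\,\|r\|^2=\lmin\,\delta^2\|r\|^2.
\]
\end{itemize}

Since $\hat w_i=w_ir_i$, Claim 2 gives
\[
\|\hat w-mw\|\le\bar w\,\delta\|r\|\le b\delta\|\hat w\|.
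\]
If $\|\hat w\|=\|w\|$, then $\|mw-w\|=\bigl|\|mw\|-\|\hat w\|\bigr|\le\|\hat w-mw\|$, and (a) follows from the triangle inequality. The diagonal and the trace of $LL^T$ give $d\le\lmax$ and $\lmin\le2M/(N-1)\le4M/N$. Thus $d/\lmin\le4M\lmax/(N(\lmin)^2)$, which with $k=C/M$ yields \eqref{eq:compare}. This proves \eqref{eq:BKM} on every connected graph.

For the alternative scale (b), put $s_i=1/r_i$ and $\theta=\arcsin\delta\le\pi/6$. The proof of Claim 2 also applies to $(-u,-\xi)$, so both positive vectors $r,s$ make an angle at most $\theta$ with $\one$. Hence $N=\langle r,s\rangle\ge\|r\|\|s\|\cos2\theta$. As $\prod_ir_i=1$, the AM-GM inequality gives $m\ge1$ and $\|s\|^2\ge N$. Therefore
\[
\|r-\one\|^2\le\|r\|^2-N\le N\tan^22\theta\le16\delta^2N,
\]
and $\|\hat w-w\|\le\bar w\|r-\one\|\le4b\delta\|w\|$.
\end{proof}

We compare the statement with that of \cite{BKM}.
\begin{enumerate}
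\item Since $M\le N^2$, it suffices that $k\ge48(1+b)\log N$. The argument in \cite{BKM} takes $k$ to be at least a constant times $(1+b)^2\log N$, and also has failure probability $O(1/M)$.

\item The factor $b(1+b)$ improves to $b\sqrt{1+b}$, and the graph factor $\sqrt{M\lmax/N}/\lmin$ is replaced by $\sqrt{d/\lmin}$. On a path the former has order $N^2$ and the latter has order $N$.

\item The restriction in (b) excludes only cases where the bound $4b\delta$ exceeds $2$. The zero vector already has normalized error $1$.
\end{enumerate}

\section{Remarks and extensions}\label{sec:remarks}

\begin{enumerate}
\item \textit{Matching geometric means needs a restriction.}
Take the path $1,2,\dots,N$ with $w=\one$, and any odd $k=O(\log N)$ allowed by Theorem~\ref{thm:main}. On a tree $L$ is injective, so $L^Tu=\xi$. The scale $\sum_iu_i=0$ then gives
\[
u_1=\sum_{i=1}^{N-1}\Bigl(1-\frac iN\Bigr)\xi_{i,i+1}.
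\]
Condition on the magnitudes $|\xi_{i,i+1}|$. They are all finite with probability at least $1-2/M$, and each is at least $\log\frac{k+1}{k-1}\ge2/k$ because $k$ is odd. The signs are independent and fair. Thus $u_1$ is symmetric, with variance $\sigma^2\ge\lfloor N/2\rfloor/k^2$ and fourth moment at most $3\sigma^4$.

The Paley-Zygmund inequality $P(Z\ge\frac14EZ)\ge\frac9{16}(EZ)^2/E[Z^2]$, applied to $Z=u_1^2$, gives $P(u_1\ge\sigma/2)\ge3/32$. On that event the normalized error is at least $(e^{\sigma/2}-1)/\sqrt N$, which grows faster than any power of $N$. But $\lmin=2-2\cos(\pi/N)$ and $\lmax\le4$, so the right-hand side of \eqref{eq:BKM} is $O(N^2)$.

\item \textit{Other sampling schemes.}
Claim 1 uses only a union bound over the edges, and Claim 2 is deterministic. Parts (a) and (b) therefore remain valid if different edges are dependent, provided each count is binomial. They also hold for unequal fixed sample sizes, with $k$ the smallest of them.
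\end{enumerate}

\section{Conclusions}

The error bound for Kaczmarz rank aggregation follows from a binomial tail bound and a single test of the normal equations. Because this test controls the ratios $\hat w_i/w_i$ themselves, no separate passage from log-weights to weights is needed.

\begin{thebibliography}{99}

\bibitem{AS} S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.}, 1:75--86, 1994.

\bibitem{BL} S.~Bobkov and M.~Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields}, 107:383--400, 1997.

\bibitem{BKM} V.~S. Borkar, N.~Karamchandani, and S.~Mirani. Randomized Kaczmarz for rank aggregation from pairwise comparisons. arXiv:1605.02470, 2016.

\bibitem{BT} R.~A. Bradley and M.~E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39:324--345, 1952.

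\bibitem{DSC} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.}, 6:695--750, 1996.

\bibitem{HLX} R.~Han, Y.~Luo, and Y.~Xu. Bradley-Terry model under general comparison graphs. arXiv:2610.06237, 2026.

\bibitem{HOS19} J.~M. Hendrickx, A.~Olshevsky, and V.~Saligrama. Graph resistance and learning from pairwise comparisons. In \emph{ICML}, 2019. arXiv:1902.00141.

\bibitem{HOS20} J.~M. Hendrickx, A.~Olshevsky, and V.~Saligrama. Minimax rate for learning from pairwise comparisons in the BTL model. In \emph{ICML}, PMLR 119:4193--4202, 2020.

\bibitem{JLYY} X.~Jiang, L.-H. Lim, Y.~Yao, and Y.~Ye. Statistical ranking and combinatorial Hodge theory. \emph{Math. Program.}, 127:203--244, 2011.

\bibitem{Luce} R.~D. Luce. \emph{Individual Choice Behavior}. Wiley, 1959.

\bibitem{MU} M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.

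\bibitem{Moser} J.~Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.}, 14:577--591, 1961.

\bibitem{NOS} S.~Negahban, S.~Oh, and D.~Shah. Rank Centrality: ranking from pairwise comparisons. \emph{Oper. Res.}, 65:266--287, 2017.

\bibitem{SV} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.

\bibitem{YM} Y.~Yang and C.~Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

\end{thebibliography}

\appendix
\section*{Appendix}

We prove Theorem~\ref{thm:conv} by the argument of \cite{SV}. Let $x^*$ be the stated solution and $e(n)=x(n)-x^*$. Since $a_i\one=0$, we have $e(n)\perp\one$ for all $n$. The matrix $Q=\sum_iq_ia_i^Ta_i/\|a_i\|^2$ is positive semidefinite, has trace $1$, and has kernel spanned by $\one$. Let $\mu\in(0,1]$ be its smallest nonzero eigenvalue. A step of \eqref{eq:RK} projects $e(n)$ orthogonally onto $a_i^\perp$, so
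\[
E\bigl[\|e(n+1)\|^2\mid e(n)\bigr]=\|e(n)\|^2-e(n)^TQe(n)\le(1-\mu)\|e(n)\|^2.
\]
Hence $E\|e(n)\|^2\le(1-\mu)^n\|e(0)\|^2$. In particular $\sum_n\|e(n)\|^2$ has finite expectation, so $e(n)\to0$ almost surely. \qed

\end{document}
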